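# Uniqueness of the Average Step of Undiscounted Linear-TD(0)

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear-TD(0) finds the true state values when its features can represent them. Otherwise it settles on biased values. We ask whether another one-step rule could keep the first property and have less bias. A rule is any function of the weights, the current features, the payoff of the transition, and the next features. It is *exact* if its average step vanishes at the correct weights and nowhere else, on every finite problem that has exactly one correct weights vector.

Suppose there is no discount and the $d\ge2$ features range over an open convex set. We prove that the average step of every exact rule is the linear-TD(0) average step times an invertible matrix. So all exact rules have the same bias on every problem. When the features range over $\mathbb R^d$, even a larger exact system of equations implies the linear-TD(0) equations unless it has at least $\binom{d+2}{3}$ members, and that number is sharp. With binary features uniqueness fails, but the largest possible relative violation of the linear-TD(0) equations is $d^{-\Theta(d)}$. Finally, take a discount $\delta>0$, continuous rules, and $d\ge3$ features in an open convex set containing the origin. Then the only further freedom is to reweight states by factors within $\sqrt{2\delta-\delta^2}$ of 1, and that constant is sharp.

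**Key Words:** reinforcement learning, temporal difference, average step, bias, false payoffs, instrumental variables, binary features.

## 1 Introduction

Linear-TD(0) estimates the value of state $i$ by $\psi_i\cdot v$, where $\psi_i\in\mathbb R^d$ is the state's feature vector and $v$ is a vector of weights. On a transition $i\to j$ with payoff $a_{ij}$, it adds

$$\varepsilon\,\big(a_{ij}+(1-\delta)\,\psi_j\cdot v-\psi_i\cdot v\big)\,\psi_i$$

to the weights. Here $\varepsilon$ is the step size and $\delta$ is the discount.

Westerdale [16] studies the average of this step when $\delta=0$, and proves three things. First, for small $\varepsilon$ the average steps converge on every strongly connected finite chain. (Tsitsiklis and Van Roy [15] had proved convergence under a rank condition on the features.) Second, if the features can represent the true values, then the limit gives them. Third, in general the limit gives *false values*. These are the values of certain *false payoffs*, and the true and false payoffs have the same average at each feature. In this sense payoff is conserved.

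The false values can be badly wrong. Westerdale describes this problem as inherent in temporal difference methods, but does not prove that it is. One might hope to reduce the bias by clipping the error, normalizing the step, replacing the last factor $\psi_i$ by something nonlinear, or making some entirely different use of the transition. This paper shows that no such change can move the false values without giving up the second of his three properties.

There is earlier work on both the bias and the choice of rule. Bertsekas [4] gave examples of large bias. Mou, Pananjady and Wainwright [9] and Amortila, Jiang and Szepesvári [2] proved that in certain regimes no estimator has a substantially better worst-case approximation factor than the temporal difference solution. Their bounds cover all estimators and come from problems that the data cannot distinguish. Ours cover only one-step rules, but they fix the answer on each individual problem, including problems whose true values are determined by the data.

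Bradtke and Barto [5] interpreted the factor $\psi_i$ as an instrumental variable, and Scherrer [12] described other choices as oblique projections. Hutter, Yang-Zhao and Majeed [7] characterized the features for which projection methods have unique solutions in all environments. We ask the complementary question, in which the rule varies and states are visited with their stationary probabilities. The nearest result we know in that direction is from adaptive filtering. Sethares [13] showed that a large class of nonlinear functions of the regressor can destabilize the LMS algorithm. Normalizing the step is harmless there. We shall see that here it is not.

We begin with the undiscounted case and prove uniqueness (Theorem 1). We then show that a nondegenerate nonlinear replacement for $\psi_i$ always causes divergence on some chain (Corollary 1).

We next take binary features, the natural setting for bucket brigades. Other exact rules exist there, and we bound from both sides how far they can break the conservation of payoff (Theorem 2). We then find how much freedom a discount gives (Theorem 3). Finally, we look at other versions of the problem.

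## 2 Definitions and Notation

### 2.1 State Value

Vectors are columns, and $e_k$ is the $k$'th unit vector. We fix $d\ge2$, a discount $0\le\delta<1$, and a set $X$ of permitted feature vectors that affinely spans $\mathbb R^d$. We write $\gamma=1-\delta$.

A *chain* is a strongly connected finite Markov chain with a feature vector $\psi_i\in X$ at each state. Its transition matrix is $P$, its stationary probabilities are $p_i$, and its transition frequencies are $F_{ij}=p_iP_{ij}$. We often specify a chain by nonnegative weights on ordered pairs, with strongly connected support and with equal inflow and outflow at each point. Normalizing the weights gives $F$.

A *problem* is a chain with a real payoff $a_{ij}$ on each legal transition. When $\delta=0$ these are excess payoffs, so $\sum F_{ij}a_{ij}=0$. This covers both conventions in [16], where the payoff belongs either to $i$ or to $j$. Subsection 6.1 treats the first convention on its own.

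At weights $v$, the *error* of a transition from features $x$ to features $y$ with payoff $a$ is

$$t=a+\gamma\,y\cdot v-x\cdot v .$$

Let $r_i(v)$ be the mean error on leaving state $i$. In the language of [16], it is the true payoff of $i$ minus its false payoff. We call $v$ *correct* if every $r_i(v)$ is zero. This says that the estimates are the true values, up to a common constant when $\delta=0$.

A problem is *lucky* if it has a correct $v$. A chain or problem is *regular* if its feature vectors span $\mathbb R^d$, affinely when $\delta=0$ and linearly when $\delta>0$. A lucky problem has exactly one correct $v$ if and only if it is regular.

### 2.2 Rules and their Average Steps

A *rule* is any function $G(v;x,a,y)$ with values in $\mathbb R^m$. We assume no linearity, continuity or measurability. Its *average step* is

$$\bar G(v)=\sum_{ij}F_{ij}\,G(v;\psi_i,a_{ij},\psi_j).$$

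A zero of $\bar G$ is a *rest point*. If $m=d$ we call $G$ an *update rule*, and its average steps are $v\mapsto v+\varepsilon\bar G(v)$. For other $m$, we regard $\bar G(v)=0$ as a system of $m$ equations for the weights.

> **Exact:** A rule is *exact* if, on every regular lucky problem, the correct weights vector is its one and only rest point.

The definition asks nothing about unlucky problems. An update rule that is continuous in $v$ is exact whenever its average steps converge to the correct weights, from every start, on every regular lucky problem.

Linear-TD(0) is the exact update rule $G=tx$. Its average step is

$$T(v)=\sum_i p_i\,r_i(v)\,\psi_i .$$

The equation $T(v)=0$ is the conservation of payoff at each feature, equation (13) of [16].

## 3 Basic Uniqueness Proof

### 3.1 Every Exact Rule has an Instrument

In this subsection and in Lemma 2, the discount is arbitrary.

**Lemma 1.** *Let $G$ be exact. For each $v$ there is a function $\phi:X\to\mathbb R^m$ such that, on every problem,*

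$$\bar G(v)=\sum_i p_i\,r_i(v)\,\phi(\psi_i).\tag{1}$$

*Proof.* Fix $v$. Record a transition as a triple $(x,t,y)$, which determines its payoff. A *flow* is a finitely supported signed measure on triples whose $x$ and $y$ marginals agree. Flows form a vector space, and the frequencies of a problem give a flow. Let $g(\mu)$ be the integral of $G$ against the flow $\mu$, and put

$$R\mu(x)=\sum_{t,y}\mu(x,t,y)\,t .$$

We show that $R\mu=0$ implies $g(\mu)=0$.

Choose a finite affinely spanning set $Z\subseteq X$ and a nonempty finite set $\Theta=-\Theta$ of reals such that $Z\times\Theta\times Z$ contains the support of $\mu$. Counting measure $\nu$ on this product is a flow with $R\nu=0$. For large $C$, both $C\nu$ and $C\nu+\mu$ are positive on the whole product.

Let $\lambda$ be either of these flows, and let $\lambda(x)$ be its marginal. Build a problem with state set $Z\times\Theta$. State $(x,s)$ has features $x$. It moves to $(y,t)$ with probability $\lambda(x,t,y)/\lambda(x)$, and with the payoff that makes the error $t$. The stationary probability of $(y,t)$ is proportional to $\sum_x\lambda(x,t,y)$, so the flow of this problem is proportional to $\lambda$.

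Every mean error is zero, because $R\lambda=0$. In particular the average payoff is zero when $\delta=0$. The problem is regular and $v$ is correct, so $g(\lambda)=0$. Subtracting the two cases gives $g(\mu)=0$.

Thus $g(\mu)$ is a linear function of $R\mu$. Extend that function linearly to all finitely supported functions on $X$, and let $\phi(x)$ be its value on the indicator of $x$. This gives (1). ∎

We call $\phi$ the *instrument* at $v$. For a chain, define

$$A_\phi=\sum_{ij}F_{ij}\,\phi(\psi_i)\,(\psi_i-\gamma\psi_j)^\top .$$

We call $\phi$ *sound* if $A_\phi w\ne0$ for every regular chain and every $w\neq0$.

The instruments of an exact rule are sound. To see this, give a regular chain the payoffs $a_{ij}=(\psi_i-\gamma\psi_j)\cdot(v+w)$. Then $v+w$ is correct, and (1) gives $\bar G(v)=A_\phi w$.

Conversely, if $\phi$ is sound then the rule $t\,\phi(x)$ is exact. On a lucky problem with correct weights $v^*$, its average step is $A_\phi(v^*-v)$.

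### 3.2 Sound Instruments Contain Rising Functions

A *cycle* is a sequence $x_1,\dots,x_n,x_{n+1}=x_1$ in $X$, with $n\ge1$.

**Lemma 2.** *Let $\phi$ be sound and $w\ne0$. There is a function $f=\ell\cdot\phi$, with $\ell\in\mathbb R^m$, such that*

$$\sum_k f(x_k)\,(x_k-\gamma x_{k+1})\cdot w\ \ge\ 0\tag{2}$$

*for every cycle, with strict inequality for some cycle.*

*Proof.* Give each cycle the vector $\sum_k\big((x_k-\gamma x_{k+1})\cdot w\big)\phi(x_k)$. Let $\mathcal C\subseteq\mathbb R^m$ be the cone of finite nonnegative combinations of these vectors.

Suppose $\mathcal C$ is a subspace. Then finitely many cycles generate it as a cone. Choose a finite affinely spanning set $Z\subseteq X$ that contains their points, and let $z_0$ be the sum of the vectors of all two-point cycles in $Z$. Since $-z_0\in\mathcal C$, we can cancel $z_0$ by adding nonnegative multiples of the generating cycles. The resulting weights on pairs define a regular chain on $Z$ with $A_\phi w=0$. This contradicts soundness.

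So $\mathcal C$ is a convex cone that is not the whole of its span. Hence some linear functional $\ell$ is nonnegative on $\mathcal C$ and not identically zero there. ∎

For the rest of section 3 and throughout section 4, we take $\delta=0$.

> **Rising:** A function $f$ *rises with* $w$ if $x\cdot w>y\cdot w$ implies $f(x)\ge f(y)$. It *rises strictly* if that inequality is always strict.

Two-point cycles in (2) show that the function in Lemma 2 rises with $w$. It is not constant, since a constant makes every cycle sum zero. The following converse is the familiar cyclic monotonicity of increasing functions.

**Lemma 3.** *If $f$ rises with $w$, then $\sum F_{ij}f(\psi_i)(\psi_i-\psi_j)\cdot w\ge0$ on every chain. The sum is positive if $f$ rises strictly, $w\neq0$, and the chain is regular.*

*Proof.* Put $z_i=\psi_i\cdot w$. Define a continuous piecewise linear function $h$ as follows. Between two consecutive values of $z$, its slope lies between the largest $f(\psi_i)$ at the lower value and the smallest $f(\psi_i)$ at the upper value. Then

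$$f(\psi_i)(z_i-z_j)\ge h(z_i)-h(z_j),$$

and the right side averages to zero.

If $f$ rises strictly, choose the slopes strictly between these bounds. The inequality is then strict whenever $z_i\ne z_j$. A regular chain has such a transition. ∎

### 3.3 Rising Functions in Many Directions

The first part of the next proof is the classical differentiation argument for independence of ridge functions [11].

**Lemma 4.** *Let $X$ be open and convex. Let $V$ be a space of functions on $X$ that contains the constants and has dimension at most $m+1$. Suppose that for each $w$ in a nonempty open subset $W$ of $\mathbb R^d\setminus\{0\}$, the space $V$ contains a nonconstant $f_w$ that rises with $w$. Suppose also that*

$$m<\tbinom{d+1}{2},\qquad\text{or}\qquad X=\mathbb R^d\ \text{ and }\ m<\tbinom{d+2}{3}.\tag{3}$$

*Then for $d$ linearly independent vectors $w\in W$, the function $f_w$ is an affine function of $x\cdot w$. In particular, $V$ contains every coordinate function.*

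*Proof.* For each $s$ in the open interval $\{x\cdot w:x\in X\}$, choose a point with $x\cdot w=s$ and let $g_w(s)$ be the value of $f_w$ there. The function $g_w$ is nondecreasing, and $f_w(x)$ lies between its left and right limits at $x\cdot w$. So $f_w(x)=g_w(x\cdot w)$ almost everywhere, and everywhere if $g_w$ is continuous.

Suppose $g_w$ fails to be a polynomial for $m+2$ pairwise nonparallel vectors $w_0,\dots,w_{m+1}$. The corresponding functions in $V$ are dependent, so we may assume that $f_{w_0}$ is a combination of the others. For $k\ge1$, choose $u_k$ with $u_k\cdot w_k=0$ and $u_k\cdot w_0=1$.

Differentiate the relation along $u_1,\dots,u_{m+1}$, in the sense of distributions. Every other term vanishes, and we obtain $g_{w_0}^{(m+1)}=0$. So $g_{w_0}$ is a polynomial almost everywhere, and by monotonicity everywhere. This is a contradiction.

Thus $g_w$ is a polynomial for all $w\in W$ outside finitely many lines. The degrees are bounded because $V$ has finite dimension. Let $W_k$ be the set of $w$ for which the degree is $k\ge1$. Finitely many proper algebraic sets cannot cover $W$. So for some $k$, no nonzero polynomial vanishes on $W_k$.

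The powers $(x\cdot w)^k$ with $w\in W_k$ then span all homogeneous polynomials of degree $k$. Otherwise a nonzero linear functional annihilating them would give a nonzero polynomial in $w$ that vanishes on $W_k$. Taking leading parts of the $f_w$ therefore gives

$$m\ \ge\ \tbinom{d+k-1}{k}.$$

Under the first condition in (3), this forces $k=1$. Under the second, $k$ is odd because $g_w$ is monotone on the whole line, and again $k=1$. Finally, $W_1$ lies in no hyperplane, so it contains $d$ independent vectors. ∎

### 3.4 The Undiscounted Case

Let $X$ be open and convex, let $G$ be exact, and assume (3). Fix $v$ and let $\phi$ be its instrument. Let $V$ be spanned by the constants and the components of $\phi$.

By Lemmas 2 and 4, there are a matrix $L$ and a vector $b$ such that $x=L\phi(x)+b$ on $X$. Since $X$ is open, $L$ has rank $d$. Also $\sum p_ir_i(v)=0$, because the payoffs are excess payoffs. So (1) gives $T(v)=L\bar G(v)$. Note that $m=d$ satisfies (3). We have proved the following.

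> **Theorem 1.** Let $\delta=0$ and $d\ge2$, and let $X$ be open and convex.
>
> (a) For every exact update rule there are invertible matrices $M(v)$, independent of the problem, such that $\bar G(v)=M(v)\,T(v)$ on every problem. The rule has the same rest points as linear-TD(0), and hence the same false values and false payoffs.
>
> (b) For every exact rule whose number $m$ of components satisfies (3), there are matrices $L(v)$, independent of the problem, such that $T(v)=L(v)\,\bar G(v)$ on every problem. Each of its rest points conserves payoff.

So a bad example for linear-TD(0) is equally bad for every exact update rule. Here is one, modelled on [4]. Suppose $X$ contains the segment from $0$ to $e_1$. Take the cycle $N\to N-1\to\dots\to1\to N$ with $\psi_i=(i/N)e_1$. Put $c_i=i/N$ for $i<N$ and $c_N=1/2$. Pay $c_i-c_j$ on the transition $i\to j$, so that $c$ is the vector of true values up to a constant. Summation by parts gives

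$$T(0)=N^{-2}\Big((N-1)c_N-\sum_{i<N}c_i\Big)e_1=0 .$$

False values are unique up to a constant [16]. So every rest point of every exact update rule gives all the states the same value. Yet the features identify the states, and the weights $e_1$ reproduce $c$ at all states but one.

### 3.5 The Number of Equations is Sharp

Let $X=\mathbb R^d$, and let $\phi(x)$ list the $\binom{d+2}{3}$ monomials of degree three. The function $(x\cdot w)^3$ is a combination of these, and it rises strictly with $w$. By Lemma 3, $\phi$ is sound. So the rule $t\,\phi(x)$ is exact.

Take states with features $-2e_1,-e_1,e_1,2e_1$ and payoffs $-1,8,-8,1$ on leaving them. Add states with features $e_2,\dots,e_d$ and payoff zero. Choose each next state uniformly. At $v=0$ the cubic rule is at rest, while $T(0)$ is a nonzero multiple of $e_1$. We conclude:

> On $X=\mathbb R^d$, the least number of components of an exact rule that has a rest point not conserving payoff is exactly $\binom{d+2}{3}$.

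### 3.6 Nonlinear Instruments Diverge

A rule might conceivably fail to be exact only on rare singular chains. For rules of the form $t\,\phi(x)$, the failure is more serious.

**Corollary 1.** *Let $\delta=0$ and let $X$ be open and convex. Suppose $\phi:X\to\mathbb R^d$ is not affine, and its values affinely span $\mathbb R^d$. Then some regular chain has $\det A_\phi<0$. On that chain, for every $\varepsilon>0$, the average steps of $t\,\phi(x)$ diverge from almost every start.*

*Proof.* We first choose $d$ pairs $(x_k,y_k)$ such that the vectors $x_k-y_k$ are independent and the vectors $\phi(x_k)-\phi(y_k)$ are independent.

Suppose fewer than $d$ pairs have been chosen, with spans $U$ and $U'$ respectively. If no further pair could be added, then $x-y\notin U$ would imply $\phi(x)-\phi(y)\in U'$. Any two points of $X$ differ from some third point by vectors outside $U$. So all differences of $\phi$ would lie in $U'$, contrary to hypothesis.

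In the proof of Lemma 2 we may require $Z$ to contain these pairs. That proof uses soundness only on chains on such a set $Z$ in which all transitions between distinct points are legal. If $A_\phi$ were nonsingular on all of those chains, Lemma 4 would make $\phi$ affine. So one of them has $\det A_\phi=0$.

In that chain, add $s_k$ to the frequencies of both $x_k\to y_k$ and $y_k\to x_k$. Before normalization, this adds $s_k\,(\phi(x_k)-\phi(y_k))(x_k-y_k)^\top$ to $A_\phi$. The determinant is affine in each $s_k$, and its coefficient of $s_1\cdots s_d$ is nonzero. Its average over the corners of a small cube centered at $s=0$ is zero, and it does not vanish at all the corners. So it is negative at one of them.

There $A_\phi$ is invertible and has a negative eigenvalue. Hence $I-\varepsilon A_\phi$ has an eigenvalue greater than 1. ∎

The corollary applies, for example, to the normalized instrument $x/(1+\|x\|_2^2)$. A negative determinant persists under small changes in the transition probabilities.

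## 4 Binary Features

Now let $X=\{0,1\}^d$, still with $\delta=0$. The differentiation argument is unavailable, and Theorem 1 turns out to be false. We measure its failure as follows.

> **Leak:** The *leak* of a rule is the supremum of $\|T(v)\|_\infty\big/\sum_ip_i|r_i(v)|$ over all problems and all rest points $v$ that are not correct. We write $\Lambda_d$ for the supremum of the leaks of all exact update rules.

The leak compares the payoff gained or lost at a feature with the total discrepancy between true and false payoffs. Linear-TD(0) has leak zero.

In subsections 4.1 to 4.3, $\phi:X\to\mathbb R^d$ is sound. We show that $\phi$ is extremely close to an affine map.

### 4.1 Subset Sums Keep Their Signs

Let $B\subseteq X$ be an affine basis of $\mathbb R^d$. On a chain with feature set $B$, the range of $A_\phi$ lies in the span of the differences of the points $\phi(b)$. Soundness therefore makes these points an affine basis too. Let $L_B$ be the invertible affine map with $L_B\phi(b)=b$ for all $b\in B$.

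Take $x\in X\setminus B$. There are unique coefficients $\alpha$ and $\beta$ on $B\cup\{x\}$ such that

$$\alpha_x=\beta_x=1,\qquad \sum_y\alpha_y=\sum_y\beta_y=0,\qquad \sum_y\alpha_y\phi(y)=0,\qquad\sum_y\beta_y\,y=0 .$$

Applying $L_B$ gives

$$x-L_B\phi(x)=\sum_y\alpha_y\,y .\tag{4}$$

We write $\alpha(S)$ and $\beta(S)$ for the sums of the coefficients over a subset $S$.

**Lemma 5.** *For every $S\subseteq B\cup\{x\}$, we have $\alpha(S)\,\beta(S)\ge0$.*

*Proof.* Take a connected undirected graph on these $d+2$ points, with positive edge weights $c_e$ and Laplacian $Y$. Let $z$ be the solution of $Yz=\alpha$ whose entries sum to zero.

Suppose $\beta\cdot z=0$. Then $z$ is the restriction of an affine function $y\mapsto y\cdot w+\text{const}$, and $w\ne0$. The edge weights define a regular reversible chain. On that chain $A_\phi w$ is proportional to $\sum_y(Yz)_y\phi(y)=0$, which contradicts soundness.

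So $\beta\cdot z\neq0$. The weightings with connected support form a convex set, on which $z$ varies continuously. Hence $\beta\cdot z$ has constant sign.

On a tree, let $S_e$ be one side of the edge $e$. The drop in $z$ across $e$ is $\alpha(S_e)/c_e$, so

$$\beta\cdot z=\sum_e\alpha(S_e)\,\beta(S_e)/c_e .$$

Every nonempty proper subset is a side of an edge in some tree. Letting that edge's weight tend to zero shows that all nonzero products $\alpha(S)\beta(S)$ have the same sign. The set $S=\{x\}$ shows that the sign is positive. ∎

### 4.2 A Basis with Tiny Coefficients

We now build a basis for which Lemma 5 makes (4) tiny. The idea of using Hadamard matrices to force very unequal coefficients comes from Håstad [6] and Alon and Vu [1]. We need a version that is also well conditioned.

Let $K\ge8$ be a power of 2. Let $H$ be a $K\times K$ matrix with entries $\pm1$ and $H^\top H=KI$. Take unknowns

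$$u_1,\dots,u_K,\qquad q_1,\dots,q_K,\qquad s_1,\dots,s_{3K},$$

and a parameter $u_0$. Impose the $5K$ equations

$$q_j-\sum_{l=1}^KH_{jl}u_l=0,\qquad u_{l-1}-\sum_{j=1}^KH_{jl}q_j=0,\qquad s_i-u_K=0.\tag{5}$$

Give each unknown $\xi$ a *twin* $\bar\xi$, with the equation $\xi+\bar\xi=0$. Then replace each term $-\xi$ in (5) by $\bar\xi$. We obtain $n=10K$ equations in $n$ unknowns, of the form

$$u_0\,g+\Gamma\boldsymbol\xi=0,$$

where the vector $g$ and the matrix $\Gamma$ have entries 0 and 1. Each equation contains at most one $s_i$ and at most one $\bar s_i$.

Suppose these equations hold with errors at most $\eta$. Then the first two families in (5) hold within $(K+1)\eta$, and the third within $2\eta$. Substituting the first family into the second gives $|u_{l-1}-Ku_l|\le(K+1)^2\eta$. Therefore

$$|u_l-K^{-l}u_0|\ \le\ \frac{(K+1)^2}{K-1}\,\eta\ \le\ 2K\eta.\tag{6}$$

With $u_0=0$, it follows that every unknown has modulus at most $(2K^2+K+2)\eta\le3K^2\eta$. So $\Gamma$ is invertible and

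$$\|\Gamma^{-1}\|_\infty\le3K^2.\tag{7}$$

With $u_0=1$, the exact solution has $u_l=K^{-l}$ and $s_i=K^{-K}$.

Let $J$ be a block of $n$ coordinates. A *$J$-basis* is an affine basis in $X$ that consists of

- the origin,
- the $n$ columns of $\Gamma$, placed in $J$ and padded with zeros, and
- $d-n$ further points that vanish on $J$.

We name the column points by their unknowns.

**Lemma 6.** *If $B$ is a $J$-basis and $x\in X$ has $x_J=g$, then $\|L_B\phi(x)-x\|_\infty\le K^{2-K}$.*

*Proof.* We may assume $x\notin B$. Call the norm $\eta$. The coordinates in $J$ show that the $\beta$ coefficients of the column points are the exact solution with $u_0=1$. By (4), their $\alpha$ coefficients solve the same equations within $\eta$.

Put $u=u_{K-2}$. By (6) and the twin equation, both $|\alpha_u|$ and $|\alpha_{\bar u}|$ are at most

$$\theta=K^{2-K}+(2K+1)\eta .$$

Lemma 5, applied to single points, gives $\alpha_{s_i}\ge0\ge\alpha_{\bar s_i}$. Since $K^2>3K$, the set consisting of $u$ and all the $\bar s_i$ has positive $\beta$ sum. The set consisting of $\bar u$ and all the $s_i$ has negative $\beta$ sum. So Lemma 5 also gives

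$$\sum_i|\alpha_{\bar s_i}|\le\theta,\qquad\sum_i|\alpha_{s_i}|\le\theta .$$

For any coordinate $k$, let $S_k$ be the set of points in $B\cup\{x\}$ whose $k$'th coordinate is 1. Then $\beta(S_k)=0$, and by (4) we have $\eta=\max_k|\alpha(S_k)|$.

At least $3K-1$ of the points $s_i$ lie outside $S_k$. Adding any one of them makes the $\beta$ sum positive, so $\alpha(S_k)\ge-\alpha_{s_i}$ for each of them. Choosing the smallest gives $\alpha(S_k)\ge-\theta/(3K-1)$. The points $\bar s_i$ give the matching upper bound.

Hence $(3K-1)\eta\le\theta$. This says $(K-2)\eta\le K^{2-K}$. ∎

### 4.3 Covering the Cube

Assume $30K\le d$, and take three disjoint blocks $J_1,J_2,J_3$ of $n$ coordinates. Let $B$ consist of the origin, the columns of $\Gamma$ in $J_1$, the columns of $\Gamma$ in $J_2$, and the unit vectors in all other coordinates. This is both a $J_1$-basis and a $J_2$-basis.

The function $\phi'=L_B\circ\phi$ is sound, since it is an invertible affine image of $\phi$. Lemma 6 gives

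$$\|\phi'(y)-y\|_\infty\le K^{2-K}\qquad\text{whenever }y_{J_1}=g\text{ or }y_{J_2}=g.\tag{8}$$

Now take any $x\in X$. Write $\oplus$ for addition modulo 2. Choose $o\in X$ with $o_{J_1}=o_{J_2}=g$ and $(x\oplus o)_{J_3}=g$. The map $y\mapsto y\oplus o$ is the restriction of an affine isometry, so composing with it preserves soundness.

Take the $J_3$-basis whose further points are unit vectors, and let $B'$ be its image under this map. Each point of $B'$ agrees with $o$ on $J_1$ or on $J_2$. So (8) holds on $B'$.

Write $\phi'(x)=\sum_{b\in B'}\mu_b\,\phi'(b)$ with $\sum\mu_b=1$, and put $y=\sum\mu_b\,b$. Lemma 6, applied in the reflected coordinates, gives $\|y-x\|_\infty\le K^{2-K}$. In particular $\|y-o\|_\infty\le2$.

By (7), we then have $|\mu_b|\le6K^2$ for $b\ne o$, and so $\sum|\mu_b|\le1+12dK^2$. Using (8) on $B'$, we obtain

$$\|\phi'(x)-x\|_\infty\ \le\ (2+12dK^2)\,K^{2-K}\ \le\ 13\,d\,K^{4-K}.$$

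Now let $v$ be a rest point of an exact update rule, with instrument $\phi$. We have $\sum p_ir_i\phi(\psi_i)=0$ and $\sum p_ir_i=0$. Therefore

$$T(v)=\sum_ip_ir_i\,\big(\psi_i-\phi'(\psi_i)\big),$$

and the leak is at most $13dK^{4-K}$.

### 4.4 A Rule that Leaks

We use the classical bound on threshold weights [10]. Given $w$, perturb it to a vector $w'$ that orders the cube without ties and keeps all the strict comparisons made by $w$. Consider the polyhedron of vectors $\ell$ such that

$$\ell\cdot(x-y)\ge1\qquad\text{whenever }x,y\in X\text{ and }w'\cdot(x-y)>0.$$

It is nonempty and contains no line, so it has a vertex. The vertex solves a nonsingular system with entries $0,\pm1$. Cramer's rule and Hadamard's inequality give $\|\ell\|_2\le Q$, where $Q=d^{(d+1)/2}$.

Let $h(x)$ be the product of the first two coordinates of $x$, and put

$$\phi(x)=x+\tau\,h(x)\,e_1,\qquad\tau=2^{-d-2}/Q .$$

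Take a regular chain, and let $A$ be its matrix for the instrument $x$. This matrix is positive definite, since $w^\top Aw=\frac12\sum F_{ij}((\psi_i-\psi_j)\cdot w)^2$.

Both functions $\ell\cdot x\pm h(x)$ rise with $w$. So Lemma 3 gives

$$\Big|\sum F_{ij}\,h(\psi_i)\,(\psi_i-\psi_j)\cdot w\Big|\ \le\ \ell\cdot Aw\ \le\ Q\,\|Aw\|_2 .$$

This holds for every $w$. Hence $A_\phi=(I+E)A$ with $\|E\|_2\le2^{-d-2}$.

Merge states that have equal features, and decompose the frequencies into simple cycles. Each cycle has length at most $2^d$. For complex $w$, a cycle contributes a positive multiple of $\sum_k\bar z_k(z_k-z_{k+1})$ to $w^*Aw$, where $z_k=x_k^\top w$.

The real part of this sum is $\frac12\sum|z_k-z_{k+1}|^2$. Subtracting $\bar z_1$ from each $\bar z_k$ leaves the sum unchanged, so its modulus is at most

$$\Big(\sum|z_k-z_{k+1}|\Big)^2\le2^d\sum|z_k-z_{k+1}|^2 .$$

Thus $\operatorname{Re}(w^*Aw)\ge2^{-d-1}|w^*Aw|>0$ for $w\neq0$.

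Suppose $A_\phi w=\lambda w$ with $w\ne0$, and put $u=Aw$. Then

$$\lambda\,|w^*Aw|^2=(w^*Aw)\,(u^*u+u^*Eu).$$

The real part of the right side is at least $|w^*Aw|\,\|u\|_2^2\,(2^{-d-1}-2^{-d-2})$, which is positive. So all eigenvalues of $A_\phi$ have positive real part. The rule $t\,\phi(x)$ is exact, and on each regular problem its average steps converge for small enough $\varepsilon$.

Finally, take states with features $0,\ e_1,\ e_2,\ e_1+e_2$ and payoffs $1+\tau,\ -1-\tau,\ -1,\ 1$ on leaving them. Add states $e_3,\dots,e_d$ with payoff zero, and choose each next state uniformly. The rule is at rest at $v=0$, where the ratio that defines the leak is $\tau/(4+2\tau)\ge\tau/6$. We conclude:

> **Theorem 2.** Let $\delta=0$, $X=\{0,1\}^d$ and $d\ge240$. Let $K$ be the largest power of 2 not exceeding $d/30$. Then
> $$\tfrac1{24}\,2^{-d}\,d^{-(d+1)/2}\ \le\ \Lambda_d\ \le\ 13\,d\,K^{4-K}.$$
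> In particular, $\Lambda_d=d^{-\Theta(d)}$. The lower bound holds for a rule whose average steps converge on each regular problem when $\varepsilon$ is small enough.

With 480 binary features, for example, no exact update rule has a leak above $10^{-10}$. The theorem concerns conservation of payoff. It does not bound the distance between rest points, which also depends on the conditioning of the chain.

## 5 The Discounted Case

Now let $0<\delta<1$ and $d\ge3$, and let $X$ be an open convex set containing the origin. Put

$$\sigma=\sqrt{1-\gamma^2}=\sqrt{2\delta-\delta^2}.$$

Let $G$ be an exact update rule that is continuous in $(x,a,y)$, and fix $v$. Applying (1) to a one-state problem gives $\phi(x)=G(v;x,1+\delta\,x\cdot v,x)$. So the instrument is continuous.

### 5.1 The Instrument is a Reweighting

One-point cycles in Lemma 2 show that for each $w\ne0$ there is an $\ell\ne0$ with $(\ell\cdot\phi(x))(x\cdot w)\ge0$ on $X$. By continuity, $\ell\cdot\phi(x)=0$ whenever $x\cdot w=0$. So $\phi$ takes linearly dependent $d$-tuples to dependent ones.

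It also takes bases to bases. Indeed, a cycle through a basis is a regular chain, and the range of its matrix $A_\phi$ lies in the span of the images.

Expand a point $x$ in a basis drawn from $X$, and expand $\phi(x)$ in the image basis. By Cramer's rule, the same coefficients vanish in the two expansions. Hence $\phi(0)=0$, and $\phi$ induces a continuous injection of real projective $(d-1)$-space into itself that preserves collinearity in both directions. Its image is compact, and is open by invariance of domain. So it is a bijection.

The fundamental theorem of projective geometry [3] says that such a bijection of a real projective space of dimension at least 2 is induced by an invertible linear map $M$. Therefore

$$\phi(x)=\rho(x)\,Mx ,$$

where $\rho$ is continuous and nonzero on the connected set $X\setminus\{0\}$. Changing the sign of $M$ if necessary, we take $\rho>0$.

### 5.2 How Much Reweighting is Possible

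The instrument $\rho(x)x$ is also sound. Take nonzero $x_1,x_2\in X$, and write $\rho_k=\rho(x_k)$. Since $d\ge3$, there is a unit vector $w$ orthogonal to both points.

Apply Lemma 2 to $\rho(x)x$ and this $w$. One-point cycles force $\ell$ to be a positive multiple of $w$. Now use (2) on the two-point cycle $x_1+sz_1w,\ x_2+sz_2w$. Dividing by $s^2$ and letting $s\to0$ gives

$$\rho_1z_1^2+\rho_2z_2^2-\gamma(\rho_1+\rho_2)z_1z_2\ \ge\ 0\qquad\text{for all real }z_1,z_2 .$$

So $\gamma^2(\rho_1+\rho_2)^2\le4\rho_1\rho_2$, which implies $\rho_1/\rho_2\le(1+\sigma)/(1-\sigma)$. After rescaling $\rho$ and $M$, we have $|\rho-1|\le\sigma$.

For the converse, we check positive definiteness under reweighting, in the spirit of Kolter [8]. Suppose $|\rho(x)-1|<\sigma$ for all $x$. The quadratic form

$$\rho\,z(z-\gamma z')-\tfrac{\gamma^2}{2}\,(z^2-z'^2)$$

has positive coefficient of $z'^2$ and discriminant $\gamma^2((\rho-1)^2-\sigma^2)<0$. So it is positive definite.

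Put $\rho=\rho(\psi_i)$, $z=\psi_i\cdot w$ and $z'=\psi_j\cdot w$, and average over transitions. The second term averages to zero. So the instrument $\rho(x)x$ has a positive definite matrix on every regular chain. We conclude:

> **Theorem 3.** Let $0<\delta<1$ and $d\ge3$, and let $X$ be open and convex with $0\in X$. Let $G$ be an exact update rule that is continuous in $(x,a,y)$. For each $v$ there are an invertible matrix $M$ and a function $\rho$ with $|\rho-1|\le\sqrt{2\delta-\delta^2}$ such that, on every problem,
> $$\bar G(v)=M\sum_ip_i\,r_i(v)\,\rho(\psi_i)\,\psi_i .$$
> Conversely, if $|\rho-1|<\sqrt{2\delta-\delta^2}$ everywhere, then the rule $t\,\rho(x)\,x$ is exact, and its average steps converge on each regular problem when $\varepsilon$ is small enough.

At a rest point of $G$, each feature $k$ therefore satisfies

$$\Big|\sum_ip_ir_i\psi_{ik}\Big|\ \le\ \sqrt{2\delta-\delta^2}\ \sum_ip_i\,|r_i\psi_{ik}| .$$

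The constant cannot be lowered. For $0<\sigma'<\sigma$, choose a nonzero $x$ with $2x\in X$. Choose a continuous $\rho$ with $|\rho-1|\le\sigma'$, $\rho(x)=1+\sigma'$ and $\rho(2x)=1-\sigma'$.

Take two states with features $x$ and $2x$, and choose each next state uniformly. Pay $1-\sigma'$ on leaving the first and $-(1+\sigma')/2$ on leaving the second. Then $v=0$ is a rest point of $t\,\rho(x)\,x$, and the ratio of the two sums is $\sigma'$ whenever the $k$'th coordinate of $x$ is nonzero.

So the freedom to change the bias disappears like $\sqrt{2\delta}$ as the discount is removed.

## 6 Other Versions of the Problem

### 6.1 Payoffs that Belong to the Current State

Call a problem a *state problem* if $a_{ij}=a_i$. This is the main convention of [16]. A rule that needs to be exact only on state problems has an extra resource, since it can use the payoff as part of its instrument. We show that this does not help when $\delta=0$, $X=\mathbb R^d$, $m<\binom{d+2}{3}$ and $v\ne0$.

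In Lemma 1, record transitions as $(x,a,y)$, and put $R\mu(x,a)=\sum_y\mu(x,a,y)\,t$. We need a new flow $\nu$. For each triple in the support of $\mu$, choose $y'$ so that $(x,a,y')$ has the opposite error. This is possible because $v\ne0$. Include both triples, together with triples of error zero from $y$ and from $y'$ back to $x$. Then add a cycle of error zero through all the points used and through an affine basis. The sum is a nonnegative flow with $R\nu=0$.

A nonnegative flow $\lambda$ with strongly connected support is realized on the states $(x,a)$ of positive mass. The probability of moving to $(y,b)$ is

$$\frac{\lambda(x,a,y)}{\lambda(x,a)}\cdot\frac{\lambda(y,b)}{\lambda(y)},$$

where the shorter expressions denote marginals. The rest of the proof of Lemma 1 is unchanged, and gives $\bar G(v)=\sum p_ir_i\,\phi(\psi_i,a_i)$.

Take $w$ not parallel to $v$, and put $v^*=v+w$. Give each cycle the payoffs $a_k=(x_k-x_{k+1})\cdot v^*$. Strongly connected combinations of such cycles are realized as above, and $v^*$ is correct for them. So the proof of Lemma 2 gives a nonconstant $f=\ell\cdot\phi$ such that

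$$\sum_kf(x_k,a_k)\,(x_k-x_{k+1})\cdot w\ge0$$

on every cycle.

Take any $(x,a)$ and $(y,b)$. Since $v^*$ and $w$ are independent, there are points $y'$ and $x'$ with

$$y'\cdot w=y\cdot w,\qquad(x-y')\cdot v^*=a,\qquad x'\cdot w=x\cdot w,\qquad(y-x')\cdot v^*=b .$$

The cycle $x,y',y,x'$ gives

$$\big(f(x,a)-f(y,b)\big)\,(x-y)\cdot w\ \ge\ 0 .$$

So $f(\cdot,0)$ rises with $w$. If it is a continuous function of $x\cdot w$, then the same inequality forces $f(x,a)=f(x,0)$ for all $a$. In particular, $f(\cdot,0)$ is not constant.

Now apply Lemma 4 to $\phi(\cdot,0)$, with $W$ the complement of the line through $v$. It gives $x=L\phi(x,a)+b_0$ for all $x$ and $a$, for some matrix $L$ and vector $b_0$. We conclude:

> Let $\delta=0$ and $X=\mathbb R^d$. For rules that are exact on state problems, the identities in Theorem 1 hold on all state problems at every $v\ne0$.

### 6.2 One Feature, and Longer Memory

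Theorem 1 needs two features. When $d=1$, the cubic rule of subsection 3.5 is an exact update rule whose rest points differ from those of linear-TD(0).

It also needs the restriction to one step. Linear-TD($\lambda$) recovers representable values, and its limit in general depends on $\lambda$ [15]. Our theorems place no restriction on methods that keep traces, auxiliary weights, or a model of the chain.

## 7 What's New Here?

Convergence of linear-TD(0) and its conservation of payoff were known [14, 15, 16]. To our knowledge, the converse is new. Without a discount, and with at least two features in an open convex set, a one-step update rule that is exact on lucky problems must conserve payoff on all problems. So its bias is that of linear-TD(0). The threshold $\binom{d+2}{3}$ for unrestricted features is also new, as is the divergence of every nondegenerate nonlinear instrument.

For binary features, we have shown that conservation can be broken, and that the largest leak is $d^{-\Theta(d)}$. We have not found the constant in the exponent. Our bounds place it between $1/60$ and $1/2$.

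With a discount, we have found the form of every continuous exact update rule in three or more features, for open convex feature sets containing the origin. The constant $\sqrt{2\delta-\delta^2}$ is sharp, although we have not decided which reweightings that reach it are exact.
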